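\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\vec\boldsymbol
\newcommand{\vt}{\vec{\theta}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{Learning a Hyperparametric Diffusion Model\\ without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the sample complexity bound of
Xiang et al.\ (KDD 2024) for maximum likelihood estimation in a
hyperparametric model of cascading failures. The only property of the model
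that we use is a bound on the directional derivatives of the log-likelihood.
We apply Hoeffding's lemma to the derivative at a random point in a random
direction, and one affine change of variables then controls all hypotheses
at once. There is no cover, union bound, symmetrization or chaining. The
bound obtained is also stronger than the original: it has no logarithmic
factor in the accuracy and does not depend on the range of the
hyperparameter.
\end{abstract}

\noindent\textbf{Keywords:} cascading failures, hyperparametric model,
sample complexity, maximum likelihood, Morrey's inequality.

\section{Introduction}

The Independent Cascade (IC) model~\cite{kempe} describes contagion in a
network by one probability per edge. Learning these probabilities separately
takes a great deal of data, particularly in a power grid, where an outage can
affect distant lines and every pair of lines is a potential edge. The
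\emph{hyperparametric} model of Kalimeris et al.~\cite{kalimeris} avoids this
by deriving all the probabilities from known features and a single vector
$\vt\in[-B,B]^d$.

Xiang et al.~\cite{xiang} applied this model to \emph{cascading failures}.
Their main theoretical result \cite[Lemma~4.6]{xiang} states that Maximum
Likelihood Estimation (MLE) comes within $\varepsilon$ of the best expected
log-likelihood, with probability at least $1-\delta$, from
\begin{equation}\label{eq:source}
 \mathcal O\left(\frac{V^2\log^2\frac1\lambda}{\varepsilon^2}
 \left(d\log\frac{BV\log\frac1\lambda}{\varepsilon}+\log\frac1\delta\right)\right)
\end{equation}
samples. Here $V$ bounds the number of active nodes in a sample, and edge
probabilities lie in $[\lambda,1-\lambda]$. Their argument passes through a
Lipschitz estimate, a covering number, Massart's lemma and the Rademacher
generalization theorem.

We show that the hypothesis space need not be discretized at all. Our
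contributions are the following.
\begin{itemize}
\item We bound the oscillation of any smooth function on the hypothesis space
by a single exponential average of its directional derivatives. For the gap
between expected and empirical log-likelihood, Hoeffding's lemma estimates
this average directly.
\item We deduce a self-contained proof of~\eqref{eq:source}, with the
logarithm that multiplies $d$ replaced by an absolute constant.
\end{itemize}

\section{Related Work}

Earlier routes to bounds of this kind use covers, either at \emph{one scale}
or at \emph{all scales}.

\emph{Single-scale covers} were used for the IC model by Narasimhan et
al.~\cite{narasimhan}, and they underlie~\cite{xiang}, the work closest to
ours. The proof in~\cite{xiang} can be shortened by replacing Rademacher
complexity with the textbook bound for finite classes~\cite{ssbd}. One must
still bound both the range and the Lipschitz constant of the loss, construct
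and count a net in a suitable norm, take a union bound, and pass from the net
back to the whole space. The mesh of the net leaves a factor
$\log(1/\varepsilon)$ in the result.

\emph{Chaining} removes this factor. Long and Sedghi~\cite[Section~2.2]{long}
record the resulting bound for Lipschitz parametrized classes as essentially
known, and derive it from Rademacher complexity and Dudley's entropy integral.
Together with our Lemma~\ref{lem:slope}, that machinery would also give the
order of our bound. Our claim is therefore a simpler proof, and the rate is
not new in general learning theory.

\emph{Averaging arguments} are the source of our method. Integrating a
gradient along segments to a random endpoint is the classical proof of
Morrey's inequality~\cite[Section~4.5]{evans}. Bounding a random process
through a deterministic integral inequality is the approach of Garsia,
Rodemich and Rumsey~\cite{grr}, and Bednorz~\cite{bednorz} proves a Sobolev
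inequality for this purpose on the ball of an arbitrary norm. Shrinking a
convex set towards a point and comparing volumes is a device of Blum and
Kalai~\cite{blum}. Applying Markov's inequality to an exponential average and
then changing measure is the PAC-Bayesian method~\cite{mcallester}.

To these ideas we add a random \emph{direction}. Sobolev inequalities involve
the dual norm of the gradient, which is itself a supremum and would need a
concentration argument of its own. When the point and the direction are
averaged together, only scalar sample means remain, and the dimension enters
through one determinant.

\section{Diffusion Model}

We use the setting of~\cite{xiang}. Logarithms are natural.

\medskip\noindent\textbf{Influence probability:}
Let $\cV$ be a finite set of nodes (transmission lines). Each ordered pair of
distinct nodes has a feature vector $\vec x_{uv}\in[-1,1]^d$, and $u$
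activates $v$ with probability
\[
 p_{uv}=\frac{1}{1+e^{-\vt\T\vec x_{uv}}}.
\]

\medskip\noindent\textbf{Samples:}
A sample is a pair $(\vec s,y)$. Here $\vec s=(\cV_{\vec s},v)$ consists of a
nonempty set of newly failed nodes and a node $v$ outside it, and
$y\in\{0,1\}$ records whether $v$ fails next. Its log-likelihood is
\[
 L(\vt\,|\,\vec s,y)=y\log P+(1-y)\log(1-P),
 \qquad P=1-\prod_{u\in\cV_{\vec s}}(1-p_{uv}).
\]
Samples come from an arbitrary distribution $\cD$, and $V$ is an upper bound
on $|\cV_{\vec s}|$ over its support. One may always take $V=|\cV|$.

\medskip\noindent\textbf{Hypothesis space:}
Fix $B>0$ and $\lambda\in(0,\frac12)$. As in~\cite{xiang}, hypotheses lie in
$[-B,B]^d$ and have all $p_{uv}$ in $[\lambda,1-\lambda]$. They thus form the
set
\begin{equation}\label{eq:H}
 \cH=\Bigl\{\vt\in[-B,B]^d:\
 |\vt\T\vec x_{uv}|\leqslant\log\tfrac{1-\lambda}{\lambda}
 \text{ for all }u\ne v\Bigr\}.
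\end{equation}
If the restriction on $p_{uv}$ holds throughout the cube, then
$\cH=[-B,B]^d$. In every case $\cH$ is compact, convex and symmetric about the
origin, with nonempty interior.

\medskip\noindent\textbf{Estimator:}
Let $\cL_\cS(\vt)$ be the average of $L(\vt\,|\,\vec s,y)$ over a sequence
$\cS$ of $m$ samples, and let $\cL_\cD(\vt)$ be its expectation under $\cD$.
There are finitely many possible samples, so both are finite sums of smooth
functions on $\R^d$. The MLE $\hat\vt$ is any maximizer of $\cL_\cS$ on $\cH$.

\section{Learnability}

We state two deterministic lemmas, one about the model and one about smooth
functions, and then the sample complexity bound. The complete proofs are in
Appendix~\ref{app:proofs}.

\begin{definition}[Agnostic PAC learnability~\cite{ssbd}]
The class $\cH$ is agnostically PAC learnable if some learner has the
following property for all $\varepsilon,\delta\in(0,1)$ and all $\cD$. From a
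number of i.i.d.\ samples polynomial in $1/\varepsilon$ and $1/\delta$, it
finds, with probability at least $1-\delta$, a hypothesis at which $\cL_\cD$
is within $\varepsilon$ of its supremum over $\cH$.
\end{definition}

Write
\[
 M=V\log\tfrac1\lambda .
\]
We differentiate the log-likelihood only in directions that are themselves
hypotheses, since these are the directions that~\eqref{eq:H} controls.

\begin{lemma}[\textbf{Directional Derivatives}]\label{lem:slope}
For all $\vt,\vec w\in\cH$ and every sample with $|\cV_{\vec s}|\leqslant V$,
\[
 |\vec w\T\nabla L(\vt\,|\,\vec s,y)|\leqslant M.
\]
\end{lemma}

Next, let $\vec U$ and $\vec W$ be independent and uniform on $\cH$. For a
continuously differentiable $f:\R^d\to\R$, define
\[
 \Gamma(f)=\E_{\vec U,\vec W}\exp\bigl(\vec W\T\nabla f(\vec U)\bigr).
\]
This one average controls how much $f$ varies over $\cH$.

\begin{lemma}[\textbf{Oscillation}]\label{lem:osc}
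For all $\vt,\vt'\in\cH$,
\[
 f(\vt)-f(\vt')\leqslant 6\bigl(d\log(3e)+\log\Gamma(f)\bigr).
\]
\end{lemma}

Taking $f$ to be a multiple of $\cL_\cD-\cL_\cS$ gives the main result.

\begin{theorem}[\textbf{Sample Complexity}]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$, and let $\cS$ consist of
\begin{equation}\label{eq:m}
 m\geqslant\frac{72\,V^2\log^2\frac1\lambda}{\varepsilon^2}
 \left(d\log(3e)+\log\frac1\delta\right)
\end{equation}
i.i.d.\ samples from $\cD$. With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
 \cL_\cD(\vt)-\cL_\cD(\vt')\leqslant\cL_\cS(\vt)-\cL_\cS(\vt')+\varepsilon
 \qquad\text{for all }\vt,\vt'\in\cH,
\end{equation}
and in particular every MLE $\hat\vt$ satisfies
\[
 \sup_{\vt\in\cH}\cL_\cD(\vt)-\cL_\cD(\hat\vt)\leqslant\varepsilon .
\]
\end{theorem}

\emph{Hence MLE is an agnostic PAC learner for the cascading failure model.}

\medskip\noindent\textbf{Comparison with the original bound:}
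The explicit sample size behind~\eqref{eq:source}, given in the appendix
of~\cite{xiang}, is
\begin{equation}\label{eq:explicit}
 \frac{M^2}{\varepsilon^2}
 \left(144\,d\log\left\lceil\frac{3BM}{\varepsilon}\right\rceil
 +900\log\frac8\delta\right).
\end{equation}
Whenever the first logarithm inside the inner parentheses
of~\eqref{eq:source} is nonnegative, that is, $BM\geqslant\varepsilon$, the
ceiling is at least $3$. Since $144\log3=72\log9>72\log(3e)$,
condition~\eqref{eq:m} then asks for fewer samples than~\eqref{eq:explicit}.
With the usual convention that this logarithm is read as at least a positive
constant, Theorem~\ref{thm:main} gives~\eqref{eq:source} for all values of the
parameters. Appendix~\ref{app:extra} shows that~\eqref{eq:source} needs this
convention, so no valid case is lost.

\section{Conclusion}

The sample complexity of the hyperparametric cascading failure model follows
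from a gradient formula, a change of variables and Hoeffding's lemma.
Because~\eqref{eq:uniform} holds for all pairs of hypotheses, the guarantee
also covers MLE over any subset of $\cH$, and a numerical optimizer loses only
its optimization error in addition. As in~\cite{xiang}, the samples are
assumed independent, and we make no claim about the cost of maximizing the
likelihood.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slope}}

\begin{proof}
Summing $\nabla\log(1-p_{uv})=-p_{uv}\vec x_{uv}$ over $u\in\cV_{\vec s}$
gives $\nabla P=(1-P)\sum_u p_{uv}\vec x_{uv}$. Hence, as also computed
in~\cite{xiang},
\begin{equation}\label{eq:grad}
 \nabla L=\frac{y-P}{P(1-P)}\,\nabla P
 =(y-P)\sum_{u\in\cV_{\vec s}}\frac{p_{uv}}{P}\,\vec x_{uv}.
\end{equation}
Now $|y-P|\leqslant1$, $0<p_{uv}\leqslant P$, and
$|\vec w\T\vec x_{uv}|\leqslant\log\frac1\lambda$ by~\eqref{eq:H}. The sum has
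at most $V$ terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:osc}}

\begin{proof}
For $t\in(0,1]$, put
\[
 \vec U_t=(1-t)\vt+t\vec U,\qquad
 \vec Z=\tfrac13(\vt-\vec U+\vec W).
\]
Both lie in $\cH$, by convexity and symmetry. The affine map
$(\vec U,\vec W)\mapsto(\vec U_t,\vec Z)$ is block triangular with determinant
$(t/3)^d$. So the density of $(\vec U_t,\vec Z)$ is everywhere at most
$(3/t)^d$ times that of $(\vec U,\vec W)$. Therefore
\[
 -\frac13\,\frac{\mathrm d}{\mathrm dt}\,\E f(\vec U_t)
 =\E\bigl[\vec Z\T\nabla f(\vec U_t)\bigr]
 \leqslant\log\E\exp\bigl(\vec Z\T\nabla f(\vec U_t)\bigr)
 \leqslant d\log\frac3t+\log\Gamma(f).
\]
The equality holds because $\vec W$ has mean zero and is independent of
$\vec U$. The two inequalities are Jensen's and the density bound. Integrating
over $t$, with $\int_0^1\log(3/t)\,\mathrm dt=\log(3e)$, yields
\[
 f(\vt)-\E f(\vec U)\leqslant3\bigl(d\log(3e)+\log\Gamma(f)\bigr).
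\]
Add the same inequality for $-f$ at $\vt'$, noting that
$\Gamma(-f)=\Gamma(f)$ by the symmetry of $\vec W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use Hoeffding's lemma~\cite{hoeffding}: if $|\xi|\leqslant M$, then
$\E e^{a(\xi-\E\xi)}\leqslant e^{a^2M^2/2}$ for all real $a$. (The logarithm
of the left side vanishes at $a=0$ together with its derivative. Its second
derivative is the variance of $\xi$ under a tilted law, hence at most $M^2$.)

\begin{proof}
Let $\kappa=d\log(3e)+\log\frac1\delta$, $\eta=12\kappa/\varepsilon$ and
$f=\eta(\cL_\cD-\cL_\cS)$. For fixed $\vt,\vec w\in\cH$ we have
$\vec w\T\nabla f(\vt)=-\frac\eta m\sum_{i=1}^m(\xi_i-\E\xi_i)$, where the
variables $\xi_i=\vec w\T\nabla L(\vt\,|\,\vec s_i,y_i)$ are independent, and
$|\xi_i|\leqslant M$ by Lemma~\ref{lem:slope}. Hoeffding's lemma
and~\eqref{eq:m} give
\[
 \E_\cS\exp\bigl(\vec w\T\nabla f(\vt)\bigr)
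 \leqslant\exp\frac{\eta^2M^2}{2m}\leqslant e^{\kappa}.
\]
Averaging over $\vt$ and $\vec w$ shows that
$\E_\cS\Gamma(f)\leqslant e^\kappa$. By Markov's inequality,
$\Gamma(f)\leqslant e^\kappa/\delta$ with probability at least $1-\delta$. On
this event, Lemma~\ref{lem:osc} gives, for all $\vt,\vt'\in\cH$,
\[
 f(\vt)-f(\vt')\leqslant6\bigl(d\log(3e)+\kappa+\log\tfrac1\delta\bigr)
 =12\kappa=\eta\varepsilon .
\]
Dividing by $\eta$ proves~\eqref{eq:uniform}. Finally, take $\vt'=\hat\vt$ and
use $\cL_\cS(\vt)\leqslant\cL_\cS(\hat\vt)$.
\end{proof}

\section{Additional Formal Results}\label{app:extra}

The proofs above do not depend on this appendix, which uses one example to
clarify two points in~\cite{xiang}. Let $B=1/40$, $d=40n$ and
$\lambda\leqslant1/4$, with nodes $u,v_1,\dots,v_n$. Let $\vec x_{uv_j}$ be
the indicator vector of the $j$th block of $40$ coordinates, and give every
other pair the feature vector $\vec x_{uv_1}$. As $\vt$ ranges over the cube,
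the vector of logits $z_j=\vt\T\vec x_{uv_j}$ ranges over $[-1,1]^n$. Since
$\log\frac{1-\lambda}{\lambda}\geqslant\log3>1$, we have $\cH=[-B,B]^d$. We
use only the samples with $\vec s=(\{u\},v_j)$, so $V=1$.

\subsection{The Dimension Term Cannot Vanish}

Let $\varepsilon=\delta=1/8$. Read literally, the coefficient of $d$ is zero
in~\eqref{eq:source} when $\lambda=e^{-5}$, and in~\eqref{eq:explicit} when
$\lambda=1/4$. Yet every learner needs more than $d/160$ samples.

To see this, draw $\vec b\in\{0,1\}^n$ uniformly, and let $\cD_{\vec b}$ be
uniform on the $n$ samples $((\{u\},v_j),b_j)$. Write
$\sigma(z)=1/(1+e^{-z})$. The gap $\Delta$ between the optimal expected
log-likelihood and that of the learner's output is the average over $j$ of
\[
 \log\sigma(1)-\log\sigma\bigl((2b_j-1)z_j\bigr)\in[0,1].
\]
If $v_j$ is not observed, then $b_j$ is still uniform given the data. As
$\sigma(z)\sigma(-z)\leqslant1/4$, the $j$th term then has conditional mean at
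least $\log(2\sigma(1))>1/3$. If $m\leqslant n/4=d/160$, at least $3n/4$ of
the $v_j$ are unobserved, so $\E\Delta\geqslant1/4$. Since
$\Delta\leqslant1$, this forces $\Pr(\Delta>1/8)\geqslant1/7>\delta$, and the
same bound holds for at least one fixed $\vec b$.

\subsection{The Norm in the Lipschitz Estimate}

The covering argument in~\cite{xiang} treats $L$ as $M$-Lipschitz for the
$\ell_\infty$-norm, on the basis of a bound on $\|\nabla L\|_\infty$. That step
requires a bound on the dual norm $\|\nabla L\|_1$. In the example with
$\lambda=1/4$, Eq.~\eqref{eq:grad} gives $\|\nabla L\|_1=20$ at $\vt=\vec 0$,
whereas $M=\log4$. Using $\|\nabla L\|_1\leqslant d\,\|\nabla L\|_\infty$
instead would put an extra factor $d$ inside the logarithm
in~\eqref{eq:source}. Lemma~\ref{lem:slope} avoids this loss. When $\cH$ is the
whole cube it reads $\|\nabla L\|_1\leqslant M/B$, which also justifies the
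step in~\cite{xiang} for such cubes with $B\geqslant1$.

\end{document}
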